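# WRITING POLYNOMIAL CONSTRAINTS AS CONIC QUADRATIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jin, Fang, Lu and Xing observed that certain polynomial constraints can be rewritten, without new variables, as conic quadratic constraints. We ask which ones can, and whether the rewriting can be chosen so that their global optimality condition holds. We prove that every finite system of polynomial inequalities is equivalent to one quadratic matrix inequality in the same variables. Its size is polynomial in the dimension, the degree and the number of monomials. If the feasible set is compact and satisfies LICQ, a larger inequality makes the basic semidefinite relaxation exact for all quadratic objectives outside a set of arbitrarily small probability, for any given density. We then consider compact convex plane sets defined by one polynomial with nonzero gradient on the boundary. Let $\nu$ be the largest order of contact with a tangent line. Exactness for all linear objectives can be achieved if and only if $\nu\le4$. For $\nu\ge4$, the least number of auxiliary variables in any semidefinite representation of the set is exactly $\lceil\log_2\nu\rceil-1$.

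**Key words:** *conic quadratically constrained quadratic programming; quadratic matrix inequality; global optimality condition; semidefinite representation*

**Mathematics Subject Classification:** *90C22, 90C26, 90C46, 14P10*

## 1 Introduction

Write $\mathcal S^N_+$ for the cone of real positive semidefinite $N\times N$ matrices, $M\cdot M'$ for the trace inner product, and $|x|$ for the Euclidean norm. Given polynomials $p_1,\dots,p_m$, we study the problem

$$\min\ f(x)=x^TA_0x+2b_0^Tx+c_0\quad\text{s.t.}\quad x\in F=\{x\in\mathbb R^n\mid p_i(x)\ge0,\ i=1,\dots,m\}.\tag{POP}$$

A *description* of $F$ is a symmetric matrix polynomial $g$ of degree at most two with $F=\{x\mid g(x)\succeq0\}$. It turns POP into the conic quadratically constrained quadratic programming problem

$$\min\ f(x)\quad\text{s.t.}\quad g(x)\in\mathcal S^N_+.\tag{CQCQP}$$

The *SDP relaxation* replaces $xx^T$ in $f$ and $g$ by a matrix variable $X\succeq xx^T$. We call a matrix polynomial *spherical* if it is affine in $(x,|x|^2)$.

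Jin, Fang, Lu and Xing [8] motivate CQCQP by rewriting a quartic double well constraint as a conic quadratic constraint in the same variables. They close by asking how to add valid conic constraints that give the dual problem good properties. Together these suggest our question: *which sets $F$ have a description, and when can it be chosen so that Lagrangian multipliers certify global optimality?*

With auxiliary variables, the reduction of polynomial constraints to quadratic ones is classical (Shor [15]). Without them, the well studied case is that of affine $g$. There, rigid convexity is necessary, and in the plane it is sufficient (Helton and Vinnikov [7]). Kummer and Netzer [9] recently proved sufficiency for strictly hyperbolic polynomials. Every polynomial is a Schur complement of a symmetric affine pencil (see Helton, McCullough and Vinnikov [4]). However, the eliminated block is indefinite in general, so this gives no matrix inequality for $F$.

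Cifuentes, Harris and Sturmfels [3] study the objectives for which the SDP relaxation of given quadratic constraints is exact. Nie [11] proves generic finite convergence of Lasserre's hierarchy, which uses moment variables of increasing degree. Semidefinite representations of convex sets exist under curvature assumptions (Helton and Nie [5, 6], Scheiderer [14]) and for all convex semialgebraic plane sets (Scheiderer [13]). These existence theorems do not determine how many auxiliary variables are needed.

In Section 2, we show that every $F$, bounded or not, has a spherical description with the same KKT points. In Section 3, for compact $F$, we construct one description that satisfies the positive semidefiniteness condition of [8] for a whole compact family of nondegenerate objectives. Thus moments of degree two suffice for such a family. In Section 4, for compact convex plane sets with a nonsingular defining polynomial, we decide when this can be done for all linear objectives. When the boundary has a point of zero curvature, we also find the exact number of auxiliary variables in a semidefinite representation. To our knowledge, these three results are new. Section 5 concludes.

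## 2 KKT Conditions and Conic Quadratic Reformulation

The Lagrangian of CQCQP is $f(x)-\Lambda\cdot g(x)$. Denote the matrix of its quadratic part by $A(\Lambda)$. For $z\in F$ and $\Lambda\succeq0$, the pair $(z,\Lambda)$ is a KKT solution exactly when

$$f(x)-f(z)=\Lambda\cdot g(x)+(x-z)^TA(\Lambda)(x-z)\quad\text{for all }x.\tag{2.1}$$

The *positive semidefiniteness condition* [8, Lemma 2.1] is $A(\Lambda)\succeq0$. Replacing $xx^T$ by $X$ in (2.1) shows that it makes the value of the SDP relaxation equal to $f(z)$. If $A(\Lambda)\succ0$, then $(z,zz^T)$ is the only optimal solution of the relaxation.

We often use the compactness argument behind Finsler's lemma:

**(C)** *Let $\alpha,\beta$ be continuous on a compact set. If $\beta\ge0$, and $\alpha>0$ wherever $\beta=0$, then $\alpha+M\beta>0$ for all large $M$.*

A rational function is *regular* on $Z\subset\mathbb R^n$ if it has a denominator without zeros in $Z$. Let $\mathcal R(Z)$ consist of the matrix functions $U^TT(x)^{-1}V$, where $U,V$ are constant and $T$ is a square affine matrix whose inverse exists and is bounded on $Z$. We call the size of $T$ the *order*. The first lemma uses standard realization formulas; compare [4].

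**Lemma 2.1.** *(i) If $Z$ is compact, every rational matrix function regular on $Z$ belongs to $\mathcal R(Z)$.*

*(ii) If $p$ has $t$ monomials and degree at most $d$, where $d\ge1$, then $p/(1+|x|^2)^d$ belongs to $\mathcal R(\mathbb R^n)$ with order $td(n+1)$.*

*Proof.* Sums are obtained from $\operatorname{diag}(T_1,T_2)$, and products from

$$U_1^TT_1^{-1}V_1U_2^TT_2^{-1}V_2=\begin{bmatrix}U_1\\0\end{bmatrix}^T\begin{bmatrix}T_1&-V_1U_2^T\\0&T_2\end{bmatrix}^{-1}\begin{bmatrix}0\\V_2\end{bmatrix}.$$

In both cases the orders add and the inverse stays bounded.

(i) The coordinate $x_i$ is an entry of the inverse of $\begin{bmatrix}1&-x_i\\0&1\end{bmatrix}$. If a scalar function $\varphi=U^TT^{-1}V$ has no zero in $Z$, then $-1/\varphi$ is the last diagonal entry of the inverse of $\begin{bmatrix}T&V\\U^T&0\end{bmatrix}$. These inverses are bounded by compactness. Matrix functions are assembled entry by entry.

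(ii) The matrix $T=\begin{bmatrix}1&-x^T\\x&I\end{bmatrix}$ is the identity plus a skew matrix, so $\|T^{-1}\|\le1$. The first column of $T^{-1}$ is $(1,-x)/(1+|x|^2)$. Up to a constant, each term of $p/(1+|x|^2)^d$ is a product of $d$ entries of this column. □

We say that a symmetric matrix polynomial $W=\begin{bmatrix}W_{11}&W_{12}\\W_{21}&W_{22}\end{bmatrix}$ of degree at most two *realizes* $\Phi$ on $Z$ if

$$W_{22}\succ0\quad\text{and}\quad W_{11}-W_{12}W_{22}^{-1}W_{21}=\Phi\qquad\text{on }Z.$$

For $x\in Z$ we then have $W(x)\succeq0$ if and only if $\Phi(x)\succeq0$. The key step is that the single quadratic term $|x|^2$ can make the eliminated block definite without changing the Schur complement.

**Lemma 2.2** (Definite realization). *A symmetric $l\times l$ function $\Phi\in\mathcal R(Z)$ of order $N$ has a spherical realization on $Z$ of size $l+2N(n+1)$.*

*Proof.* Let $\Phi=U^TT^{-1}V$, and put

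$$D(x)=\begin{bmatrix}0&T^T\\T&0\end{bmatrix}=D_0+\sum_ix_iD_i,\qquad B=\begin{bmatrix}U\\-V/2\end{bmatrix}.$$

Then $\Phi=-B^TD^{-1}B$, and $D^{-1}$ is bounded on $Z$. Let $W(x)$ be the matrix of the following quadratic form in $a\in\mathbb R^l$ and $u,w_1,\dots,w_n\in\mathbb R^{2N}$:

$$2a^TB^Tu+u^TD(x)u+M\Big(\Big|Ba+D_0u+\sum_iD_iw_i\Big|^2+\sum_i|w_i-x_iu|^2\Big).$$

The only term of degree two in $x$ is $M|x|^2|u|^2$, so $W$ is spherical.

For $x\in Z$, set $b=Ba+D(x)u$ and $c_i=w_i-x_iu$. For fixed $a$, this is an invertible change from $(u,w)$ to $(b,c)$. The form becomes

$$a^T\Phi(x)a+b^TD(x)^{-1}b+M\Big(\Big|b+\sum_iD_ic_i\Big|^2+\sum_i|c_i|^2\Big).$$

The expression multiplying $M$ is positive definite in $(b,c)$ and does not depend on $x$. Since $D^{-1}$ is bounded, one large $M$ makes the sum of the last two terms positive definite for all $x\in Z$. Hence $W_{22}\succ0$, and the minimum over $(u,w)$ is $a^T\Phi(x)a$. □

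Suppose that $W$ realizes a scalar function $\varphi$ on a neighborhood of $z$. Put $v(z)=(1,-W_{22}(z)^{-1}W_{21}(z))$. Then $v(z)^TW(x)v(z)\ge\varphi(x)$ near $z$, with equality at $z$. Therefore

$$v(z)^TW(x)v(z)=\varphi(z)+\nabla\varphi(z)^T(x-z)+(x-z)^TH(z)(x-z),\tag{2.2}$$

where $H(z)$ is continuous in $z$. We call (2.2) the *tangent quadric* of $W$ at $z$. If $W$ is spherical, then $H(z)=\rho(z)I$ for a scalar $\rho(z)$.

**Theorem 2.3** (Universality). *Let $p_1,\dots,p_m$ have degree at most $d\ge1$ and $t$ monomials in total. Then $F$ has a spherical description of size at most $m+2td(n+1)^2$. For every objective, POP and the resulting CQCQP have the same KKT points. The Robinson condition holds for CQCQP at $z\in F$ if and only if the Mangasarian–Fromovitz condition holds for POP at $z$.*

*Proof.* By Lemmas 2.1 and 2.2, $p_i/(1+|x|^2)^d$ has a spherical realization $g_i$ on $\mathbb R^n$. Then $g=\operatorname{diag}(g_1,\dots,g_m)$ is a description of the stated size.

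Let $z\in F$. If $p_i(z)>0$, then $g_i(z)\succ0$. If $p_i(z)=0$, the kernel of $g_i(z)$ is spanned by $v_i=v_i(z)$. By (2.2), the gradient of $v_i^Tg_i(x)v_i$ at $z$ is then a positive multiple of $\nabla p_i(z)$.

Only the diagonal blocks of $\Lambda$ enter the Lagrangian. Complementarity says that they are nonnegative multiples of $v_iv_i^T$ for active $i$ and zero otherwise. So the KKT points agree.

The Robinson condition asks for $h$ with $g(z)+g'(z)h\succ0$. By (C) and scaling, this holds exactly when some $g'(z)h$ is positive definite on $\ker g(z)$. That means $\nabla p_i(z)^Th>0$ for all active $i$. □

Conversely, $g(x)\succeq0$ is equivalent to the nonnegativity of all principal minors. Thus the feasible sets of CQCQP over semidefinite cones are exactly the basic closed semialgebraic sets.

**Remark.** A definite quadratic term is indispensable. Suppose that the Hessians of the entries of $g$ span a space containing no positive definite matrix. By separation, that space is orthogonal to some $\sum_{j=1}^Ju_ju_j^T$ with $J\ge1$ and all $u_j\neq0$. For every $\tau$, the matrix $g(0)$ is then the average of the matrices $g(\pm\tau u_j)$. Hence $g$ cannot describe $\{|x|\ge1\}$.

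## 3 Enforcing the Global Optimality Condition

In this section $F$ is nonempty and compact, but need not be convex. For one objective, the relaxation can be made exact by adding the constraint $f\ge\min_Ff$. We want one finite description to serve a continuum of objectives. To this end we prescribe the tangent quadric at one point and use its continuity nearby. The positive definite Taylor remainder below follows an idea of Helton and Nie [6].

**Lemma 3.1** (Prescribed tangent quadric). *Let $y\in F$, let $\varphi$ be regular on $F$, and let $q$ be quadratic. Suppose that $q-\varphi$ is positive on $F\setminus\{y\}$, and has value zero, gradient zero and a positive definite Hessian at $y$. Then $\varphi$ has a realization on a neighborhood of $F$ whose tangent quadric at $y$ is $q$. It is spherical if $q$ is.*

*Proof.* The numerator of $q-\varphi$ vanishes to second order at $y$. So $q-\varphi=(x-y)^T\Sigma_0(x)(x-y)$, with $\Sigma_0$ symmetric and regular on $F$, and $\Sigma_0(y)\succ0$. Put

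$$\Sigma(x)=\Sigma_0(x)+M\big(|x-y|^2I-(x-y)(x-y)^T\big).$$

The matrix multiplying $M$ is positive semidefinite. It annihilates a unit vector $w$ only if $x=y$ or $w$ is parallel to $x-y$. In both cases $w^T\Sigma_0(x)w>0$ for $x\in F$. By (C), for large $M$, the function $\Sigma$ is regular and positive definite on $F$, and hence on a compact neighborhood $Z$ of $F$.

Let $W$ be a spherical realization of $\Sigma^{-1}$ on $Z$. Then $W\succ0$ on $Z$, and the leading block of $W^{-1}$ is $\Sigma$. Consequently,

$$\begin{bmatrix}q(x)&(x-y)^T&0\\x-y&W_{11}&W_{12}\\0&W_{21}&W_{22}\end{bmatrix}$$

realizes $q-(x-y)^T\Sigma(x-y)=\varphi$. Its vector $v(y)$ is the first unit vector, so its tangent quadric at $y$ is $q$. □

Call a quadratic objective $f$ *nondegenerate* if the following standard conditions hold:

- $f$ has a unique global minimizer $y$ on $F$.
- The gradients of the constraints active at $y$ are linearly independent (LICQ).
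- With $\lambda$ the multiplier at $y$, the Hessian of $f-\sum_i\lambda_ip_i$ at $y$ is positive definite on $\{h\mid\nabla p_i(y)^Th=0\text{ whenever }\lambda_i>0\}$.

**Theorem 3.2** (Uniform exactness). *Let $F$ be compact and let $\mathcal T$ be a compact set of nondegenerate quadratic objectives. There is a description of $F$ for which every $f\in\mathcal T$ has a KKT solution $(z,\Lambda)$ with $A(\Lambda)\succ0$. If all members of $\mathcal T$ are affine, the description can be taken spherical.*

*Proof.* Fix $f\in\mathcal T$, with quadratic part $A_0$, minimizer $y$, active set $J$ and multiplier $\lambda\in\mathbb R^J_+$. We may assume $f(y)=0$. Following the modified barrier method [12], put

$$\psi_i=\frac{p_i}{1+\tau p_i},\qquad\varphi_\mu=\sum_{i\in J}\mu_i\psi_i\qquad(\tau>0,\ \mu\in\mathbb R^J_+).$$

These functions are regular and nonnegative on $F$. At $y$, the function $f-\varphi_\lambda$ has value and gradient zero, and its Hessian is

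$$\nabla^2\Big(f-\sum_i\lambda_ip_i\Big)(y)+2\tau\sum_i\lambda_i\nabla p_i(y)\nabla p_i(y)^T.$$

By (C), this is positive definite for some $\tau=\tau_0$. Hence $f-\varphi_\lambda>0$ on $(F\cap U)\setminus\{y\}$ for an open neighborhood $U$ of $y$. Increasing $\tau$ preserves both properties, with the same $U$, because it decreases each $\psi_i$ on $F$. On $F\setminus U$, the function $f$ is bounded away from zero, while $\psi_i\le1/\tau$. We can therefore fix $\tau$ and $\varepsilon>0$ with

$$f-\varphi_\lambda\ge2\varepsilon|x-y|^2\ \text{ on }F,\qquad\nabla^2(f-\varphi_\lambda)(y)\succeq4\varepsilon I.$$

Define

$$q_\mu(x)=f(x)+\sum_{i\in J}(\mu_i-\lambda_i)\nabla p_i(y)^T(x-y)-\varepsilon|x-y|^2.$$

On $F$ we have $\psi_i(x)-\nabla p_i(y)^T(x-y)=O(|x-y|^2)$. So, for small $\delta>0$, the pair $(\varphi_\mu,q_\mu)$ satisfies the hypotheses of Lemma 3.1 for every $\mu$ in the box

$$Q=\{\mu\in\mathbb R^J_+\mid\|\mu-\lambda\|_\infty\le\delta\}.$$

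For each vertex $\mu$ of $Q$, let $B_\mu$ be the resulting realization. It is positive semidefinite on $F$, and its matrix in (2.2) satisfies $H_\mu(y)=A_0-\varepsilon I$.

Now let $\tilde f$ be close to $f$, with quadratic part $\tilde A_0$ and a global minimizer $z$. As $\tilde f\to f$, compactness and uniqueness give $z\to y$. Thus the active set at $z$ lies in $J$, LICQ holds at $z$, and the multiplier $\tilde\lambda\in\mathbb R_+^J$ tends to $\lambda$.

Write $\tilde\lambda=\sum_\mu\theta_\mu\mu$ as a convex combination of vertices of $Q$. If $\theta_\mu>0$ and $\mu_i>0$, then $\tilde\lambda_i>0$, so $p_i(z)=0$. Every vertex that is used therefore satisfies $\varphi_\mu(z)=0$ and $\nabla\varphi_\mu(z)=\sum_i\mu_i\nabla p_i(z)$. By (2.2),

$$\tilde f(x)-\tilde f(z)=\sum_\mu\theta_\mu\,v_\mu(z)^TB_\mu(x)v_\mu(z)+(x-z)^T\Big(\tilde A_0-\sum_\mu\theta_\mu H_\mu(z)\Big)(x-z).$$

The last matrix tends to $\varepsilon I$. So the blocks $B_\mu$ give (2.1) with $A(\Lambda)\succ0$ for all objectives in a neighborhood of $f$.

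Cover $\mathcal T$ by finitely many such neighborhoods. The direct sum of their blocks and the description from Theorem 2.3 has the required property. If $f$ is affine, each $q_\mu$ is spherical, which proves the last assertion. □

**Corollary 3.3.** *Let $F$ be compact and satisfy LICQ everywhere. Fix $\eta>0$ and a probability density on the space of quadratic objectives. There is a description of $F$ such that, with probability at least $1-\eta$, the only optimal solution of the SDP relaxation is $(z,zz^T)$, where $z$ is the global minimizer.*

*Proof.* By inner regularity and Theorem 3.2, it suffices to show that almost every objective is nondegenerate. The set of nondegenerate objectives is semialgebraic, so by Fubini's theorem we may fix $A_0$ and vary $b_0$. We use the usual genericity argument; compare [16].

The optimal value is concave in $b_0$, hence differentiable almost everywhere. Where it is differentiable, the minimizer is unique.

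Let $F_J$ be the manifold of feasible points with active set $J$. Consider the map

$$F_J\times\mathbb R^J\to\mathbb R^n,\qquad(x,\lambda)\mapsto\sum_{i\in J}\lambda_i\nabla p_i(x)-2A_0x.$$

Its domain has dimension $n$, and KKT solutions map to $2b_0$. By Sard's theorem, almost every $2b_0$ is a regular value of all these maps and avoids the images of the hypersurfaces $\{\lambda_i=0\}$. At the minimizer, all active multipliers are then positive, and the Hessian of the Lagrangian is nonsingular on the tangent space of $F_J$. By minimality it is positive definite there. □

## 4 Exact Reformulation in the Plane and Example

Throughout this section, $F=\{p\ge0\}\subset\mathbb R^2$ is nonempty, compact and convex, and $\nabla p\ne0$ on $\Gamma=\{p=0\}$. Then $\Gamma=\partial F$. It contains no segment, since otherwise $p$ would vanish on a whole line. For $z\in\Gamma$, the affine function

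$$\ell_z(x)=\nabla p(z)^T(x-z)/|\nabla p(z)|$$

is therefore positive on $F\setminus\{z\}$, and $F=\bigcap_{z\in\Gamma}\{\ell_z\ge0\}$.

Fix $y\in\Gamma$, and take orthonormal coordinates with $y=0$ and $\ell_y=x_2$. Since $p(x_1,0)<0$ for $x_1\neq0$, we have $p(x_1,0)=-x_1^{2e}a(x_1)$ with a polynomial $a$ that is positive on $\mathbb R$. The number $2e=2e(y)$ is the *order of contact* at $y$.

Put $r=|x-y|^2$. The polynomial $ar^e+p$ vanishes on $\{x_2=0\}$, so it equals $\ell_yP$ for a polynomial $P$. Clearly $P>0$ on $F\setminus\{y\}$, and $P(y)=|\nabla p(y)|>0$. Thus $\omega=a/P$ is regular and positive on $F$, and

$$\ell_y\ge r^e\omega\ \text{ on }F,\qquad\ell_y=r^e\omega\ \text{ on }\Gamma.\tag{4.1}$$

Call $y$ *flat* if $e(y)\ge2$. The flat points are the zeros of the curvature of the closed analytic curve $\Gamma$, so there are finitely many. Let $\nu=\max_y2e(y)$.

A *representation with $k$ auxiliary variables* is a set $K=\{(x,s)\in\mathbb R^{2+k}\mid L(x,s)\succeq0\}$, with $L$ symmetric and affine, whose projection to the $x$-plane is $F$.

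**Theorem 4.1** (Order of contact). *For $F$ as above, the following are equivalent.*

*(a) $\nu\le4$.*

*(b) For some description of $F$, every linear objective has a KKT solution satisfying the positive semidefiniteness condition.*

*(c) For some description of $F$, the SDP relaxation has the exact value for every linear objective.*

*Moreover, if $\nu\ge4$, the least number of auxiliary variables in a representation of $F$ is $\lceil\log_2\nu\rceil-1$.*

We begin with the construction. Halving exponents is familiar from conic representations of powers [1, 10]. Here one set of variables must serve all flat points and the rest of the boundary at once.

**Lemma 4.2.** *If $k\ge1$ and $\nu\le2^{k+1}$, then $F$ has a representation with $k$ auxiliary variables. If $k=1$, then (b) also holds.*

*Proof.* For each flat point $y$ and $1\le i\le k+1$, let $m_i(y)=\lceil e(y)/2^{k+1-i}\rceil$. Lift $x$ to $\hat x=(x,\sigma_1(x),\dots,\sigma_k(x))$, where

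$$\sigma_1=|x|^2,\qquad\sigma_i=\prod_{y\text{ flat}}|x-y|^{2m_i(y)}\quad(2\le i\le k).$$

We regard spherical matrices as affine in $(x,s_1)$ by substituting $s_1$ for $|x|^2$.

The set $K$ will be defined by $s_1\ge|x|^2$, which is a linear matrix inequality, and finitely many further blocks that are positive semidefinite at $\hat x$ for all $x\in F$. Its projection then contains $F$. For every $z$, the affine function

$$\Delta_z=s_1-2z^Tx+|z|^2$$

is nonnegative on $K$. We must arrange that every $\ell_z$, $z\in\Gamma$, is nonnegative on $K$.

*The blocks at a flat point.* Fix a flat point $y$, write $\ell=\ell_y$, and use $e,r,\omega$ from (4.1). We have $m_1=1$, $m_{k+1}=e$, and $\beta_i:=2m_i-m_{i+1}\in\{0,1\}$. Hence

$$\sum_{i=1}^k2^{k-i}\beta_i=2^k-e.\tag{4.2}$$

Set $s_{k+1}=\sigma_{k+1}=0$, and define the affine functions

$$b_1=\Delta_y,\qquad b_i=s_i\ \ (2\le i\le k),\qquad q_i=s_{i+1}+\ell\ \ (1\le i\le k).$$

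Then $b_i(\hat x)=r^{m_i}\pi_i$, where $\pi_i$ is a nonnegative polynomial with $\pi_i(y)>0$. With $\pi_{k+1}=0$, put

$$u_i=\frac{b_i(\hat x)^2}{\sigma_{i+1}+r^e\omega}=r^{\beta_i}\gamma_i,\qquad\gamma_i=\frac{\pi_i^2}{\pi_{i+1}+r^{e-m_{i+1}}\omega}.$$

The last denominator is positive on $F$. So $\gamma_i$ is regular on $F$, and $\gamma_i(y)>0$.

We choose a spherical matrix $W_i$ that realizes, near $F$, a function $\bar u_i$ with $\bar u_i\ge u_i$ on $F$ and $\bar u_i=u_i$ on $\Gamma$. If $\beta_i=0$, take $\bar u_i=u_i$ and apply Lemmas 2.1 and 2.2. If $\beta_i=1$, apply Lemma 3.1 to

$$\bar u_i=u_i+M(\ell-r^e\omega),\qquad q=(1+2^{-k})\gamma_i(y)\,r+M\ell.$$

This is allowed, because

$$q-\bar u_i=r\big[(1+2^{-k})\gamma_i(y)-\gamma_i+Mr^{e-1}\omega\big],$$

and the bracket is positive on $F$ for large $M$ by (C).

Let $v_i(z)$ and $\rho_i(z)$ be as in (2.2). When $\beta_i=1$ we have $\rho_i(y)=(1+2^{-k})\gamma_i(y)$. In both cases, therefore,

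$$\frac{r(z)\rho_i(z)}{u_i(z)}\longrightarrow(1+2^{-k})\beta_i\qquad\text{as }z\to y.\tag{4.3}$$

With $\mathbf e$ the first unit vector, add to the definition of $K$ the blocks

$$\begin{bmatrix}q_i&b_i\mathbf e^T\\b_i\mathbf e&W_i\end{bmatrix}\succeq0,\qquad i=1,\dots,k.\tag{4.4}$$

At $\hat x$, for $x\in F$, eliminating the definite block of $W_i$ leaves $\begin{bmatrix}q_i&b_i\\b_i&\bar u_i\end{bmatrix}$. By (4.1) and the definition of $u_i$, this matrix is positive semidefinite. For $x\in\Gamma$ it is singular.

*Tangent lines near the flat point.* The function $\ell_y=q_k$ is a diagonal entry, so it is nonnegative on $K$. Let $z\in\Gamma\setminus\{y\}$ be close to $y$. The numbers $q_i(\hat z)$, $b_i(\hat z)$ and $u_i(z)$ are positive, and $q_i(\hat z)u_i(z)=b_i(\hat z)^2$. Testing (4.4) with the vector $(q_i(\hat z)^{-1/2},-u_i(z)^{-1/2}v_i(z))$ gives the affine function

$$T_i=\frac{q_i}{q_i(\hat z)}-\frac{2b_i}{b_i(\hat z)}+\frac{v_i(z)^TW_iv_i(z)}{u_i(z)}.$$

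It is nonnegative on $K$ and vanishes at $\hat z$. Define

$$\theta_k=1,\qquad\theta_i=2\theta_{i+1}\,q_i(\hat z)/\sigma_{i+1}(z)\quad(1\le i<k).$$

The variables $s_2,\dots,s_k$ cancel in $\sum_i\theta_iT_i$. For $i<k$ we have $m_{i+1}<e$, so (4.1) gives $q_i(\hat z)/\sigma_{i+1}(z)\to1$. Thus $\theta_i\to2^{k-i}$ as $z\to y$. By (4.2) and (4.3), $r(z)$ times the coefficient of $s_1$ in $\sum_i\theta_iT_i$ is

$$-2\theta_1+\sum_i\theta_i\frac{r(z)\rho_i(z)}{u_i(z)}\longrightarrow-2^k+(1+2^{-k})(2^k-e)<0.$$

For $z$ close to $y$, there is therefore $\theta_0>0$ such that $T=\theta_0\Delta_z+\sum_i\theta_iT_i$ depends on $x$ alone. Evaluating at $\hat x$ gives $T(z)=0$ and $T(x)\ge\theta_0|x-z|^2$ on $F$. Hence $T$ is a positive multiple of $\ell_z$, and $\ell_z\ge0$ on $K$.

*The remaining tangent lines.* Do this for every flat point. The points $z\in\Gamma$ outside the resulting open neighborhoods form a compact set, and each of their functions $\ell_z$ is a nondegenerate objective. Theorem 3.2 gives a spherical description $g$ such that each of them has the form $\ell_z=\Lambda\cdot g+\theta\Delta_z$, with $\Lambda\succeq0$ and $\theta>0$. Adding the block $g$ completes the representation.

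If $k=1$, the direct sum $\tilde g$ of $g$ and the blocks (4.4) is a spherical description of $F$. We have written every $\ell_z$ as $\Lambda\cdot\tilde g+\theta|x-z|^2$ with $\Lambda\succeq0$ and $\theta\ge0$. This is (2.1), so (b) holds. □

The lower bounds use facial reduction [2]. The next lemma is the argument behind Sturm's error bound [17], with the steps counted by the number of variables.

**Lemma 4.3.** *Let $K=\{w\in\mathbb R^N\mid L(w)\succeq0\}$ with $L$ affine. Let $h_0$ be a nonconstant affine function such that $E=K\cap\{h_0=0\}$ is nonempty. There are affine functions $h_1,\dots,h_J$, with $J\le N-1$, such that $\operatorname{aff}E=\{h_0=\dots=h_J=0\}$ and, on each bounded subset of $K$, for some constant $C$,*

$$h_j^2\le C\max_{i<j}|h_i|,\qquad j=1,\dots,J.\tag{4.5}$$

*Proof.* Suppose that $h_0,\dots,h_{j-1}$ vanish on $E$ and define an affine space $H\ne\operatorname{aff}E$ of codimension $j$. Let $V$ be the common kernel of the matrices $L(w)$, $w\in H$. None of them is positive definite on $V^\perp$, since $E=K\cap H$ has no interior in $H$.

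By separation, there is a nonzero $Y\succeq0$ with range in $V^\perp$ such that $Y\cdot L\le0$ on $H$. This affine function is then constant on $H$. It is nonnegative on $E$, so it vanishes on $H$. It is therefore a linear combination of $h_0,\dots,h_{j-1}$.

Choose $\zeta\ne0$ with $\zeta\zeta^T\preceq Y$. On $K$,

$$|L(w)\zeta|^2\le\|L(w)\|\,\zeta^TL(w)\zeta\le\|L(w)\|\,Y\cdot L(w).$$

Since $\zeta\notin V$, some component $h_j$ of $L(w)\zeta$ is not identically zero on $H$. It satisfies (4.5) and vanishes on $E$, so the codimension rises to $j+1$. The process stops after at most $N-1$ steps. □

*Proof of Theorem 4.1.* Lemma 4.2 gives (a)⇒(b), and (2.1) gives (b)⇒(c). For the rest, choose $y$ with order of contact $\nu$, and coordinates with $y=0$ and $\ell_y=x_2$. Along $\Gamma$, we have $x_2\sim\omega(y)x_1^\nu$ as $x\to y$.

Assume (c) and suppose $\nu\ge6$. The feasible set $K$ of the relaxation contains $(x,xx^T)$ for all $x\in F$, and by (c) it projects into $F$. Apply Lemma 4.3 with $h_0=x_2$. Since $E$ projects to $y$, the function $x_1$ is a linear combination of $h_0,\dots,h_J$.

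At the points $(x,xx^T)$ with $x\in\Gamma$, each $h_j$ equals $\alpha_0+\alpha_1x_1+\alpha_2x_1^2+O(x_1^\nu)$ near $y$. If its predecessors are $O(x_1^\nu)$, then (4.5) gives $h_j=O(|x_1|^3)$. This forces $h_j=O(x_1^\nu)$. By induction all $h_j$ are $O(x_1^\nu)$, and hence so is $x_1$. This contradiction proves (c)⇒(a).

For the last assertion, Lemma 4.2 gives the upper bound. Let $K=\{L\succeq0\}$ be a representation with the least number $k$ of auxiliary variables. We first show that $K$ is compact.

The set $K$ has an interior point. Otherwise it would lie in a hyperplane, whose equation must involve $s$ because $F$ has an interior point, and a variable could be eliminated. After removing the common kernel of the matrices $L(w)$, we may assume that $L$ is positive definite somewhere.

Suppose that $K$ is unbounded. Since $F$ is bounded, $K$ has a recession direction $\xi=(0,s)\neq0$. The linear part $L_\xi$ of $L$ in this direction is positive semidefinite. Let $L'$ be the compression of $L$ to $\ker L_\xi$, and let $K'=\{L'\succeq0\}\supset K$.

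If $L'(w)\succ0$, then (C) gives $L(w+M\xi)\succ0$ for large $M$, so $w$ projects into $F$. Such points are dense in $K'$, and $F$ is closed. Thus $K'$ also projects onto $F$. But $L'$ is constant along $\xi$, so a variable can be dropped. This contradicts minimality.

Now apply Lemma 4.3 to the compact set $K\subset\mathbb R^{k+2}$ with $h_0=x_2$. By induction, $|h_j|=O(x_2^{1/2^j})$ on $K$. Again $x_1$ is a linear combination of the $h_j$, and $J\le k+1$. Hence $|x_1|=O(x_2^{1/2^{k+1}})$ on $F$. Letting $x\to y$ along $\Gamma$ gives $\nu\le2^{k+1}$. □

**Remark.** The copositiveness condition of [8, Theorem 2.5] only asks that $(x-z)^TA(\Lambda)(x-z)\ge0$ on $F$. At $z\in\Gamma$, the feasible directions contain an open half-plane, so this already forces $A(\Lambda)\succeq0$. Theorem 4.1 therefore remains true with the copositiveness condition in (b).

**Example 4.4.** Let $F_\nu=\{x_1^\nu+x_2^\nu\le1\}$, with $\nu\ge4$ even. The flat points are $(\pm1,0)$ and $(0,\pm1)$, and each has order of contact $\nu$. Theorem 4.1 gives:

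| $\nu$ | 4 | 6, 8 | 10 to 16 | 18 to 32 |
|---|---|---|---|---|
| Least number of auxiliary variables | 1 | 2 | 3 | 4 |

In particular, the "TV screen" $F_4$, whose usual representation has two auxiliary variables, needs only one. At $y=(0,1)$, put $\ell=1-x_2$ and $r=x_1^2+\ell^2$. The block (4.4) is obtained by realizing the last entry of

$$\begin{bmatrix}\ell&r\\r&4-6\ell+4\ell^2+2\ell x_1^2\end{bmatrix},$$

whose determinant is $1-x_1^4-x_2^4$.

The set $F_6$ shows that Corollary 3.3 fails for $\eta=0$ and an everywhere positive density. The value of the relaxation is concave in the objective. If it were exact almost everywhere, it would be finite and continuous everywhere, and hence exact everywhere. This contradicts (c)⇒(a).

## 5 Conclusion

The double well example of [8] is an instance of a general fact: over semidefinite cones, CQCQP expresses every finite system of polynomial inequalities in its original variables. For compact feasible sets, finitely many valid conic quadratic constraints enforce the positive semidefiniteness condition on any compact family of nondegenerate objectives. For the smooth convex plane sets of Section 4, the order of contact decides whether this extends to all linear objectives. When there is a flat point, it also determines the least number of auxiliary variables.

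The description in Section 2 has an explicit size bound. The constructions in Sections 3 and 4 use finite covers, and we prove no bound on their size, so they do not give a polynomial time algorithm. Bounding that size, and finding the analogue of Theorem 4.1 in higher dimensions, are left open.

## References

[1] A. Ben-Tal and A. Nemirovski, *Lectures on Modern Convex Optimization*, SIAM, Philadelphia, 2001.

[2] J. Borwein and H. Wolkowicz, Regularizing the abstract convex program, *J. Math. Anal. Appl.* 83 (1981) 495–530.

[3] D. Cifuentes, C. Harris and B. Sturmfels, The geometry of SDP-exactness in quadratic optimization, *Math. Program.* 182 (2020) 399–428.

[4] J.W. Helton, S. McCullough and V. Vinnikov, Noncommutative convexity arises from linear matrix inequalities, *J. Funct. Anal.* 240 (2006) 105–191.

[5] J.W. Helton and J. Nie, Sufficient and necessary conditions for semidefinite representability of convex hulls and sets, *SIAM J. Optim.* 20 (2009) 759–791.

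[6] J.W. Helton and J. Nie, Semidefinite representation of convex sets, *Math. Program.* 122 (2010) 21–64.

[7] J.W. Helton and V. Vinnikov, Linear matrix inequality representation of sets, *Comm. Pure Appl. Math.* 60 (2007) 654–674.

[8] Q. Jin, S.-C. Fang, C. Lu and W. Xing, Solving conic quadratically constrained quadratic programming problems, *Pac. J. Optim.* 10 (2014) 503–516.

[9] M. Kummer and T. Netzer, The generalized Lax conjecture for strictly hyperbolic polynomials, arXiv:2609.24542, 2026.

[10] Y. Morenko, A. Vinel, Z. Yu and P. Krokhmal, On $p$-norm linear discrimination, *European J. Oper. Res.* 231 (2013) 784–789.

[11] J. Nie, Optimality conditions and finite convergence of Lasserre's hierarchy, *Math. Program.* 146 (2014) 97–121.

[12] R. Polyak, Modified barrier functions (theory and methods), *Math. Program.* 54 (1992) 177–222.

[13] C. Scheiderer, Semidefinite representation for convex hulls of real algebraic curves, *SIAM J. Appl. Algebra Geom.* 2 (2018) 1–25.

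[14] C. Scheiderer, Smooth hyperbolicity cones are second-order cone representable, arXiv:2509.17121, 2025.

[15] N.Z. Shor, Quadratic optimization problems, *Soviet J. Comput. Systems Sci.* 25 (1987) 1–11.

[16] J.E. Spingarn and R.T. Rockafellar, The generic nature of optimality conditions in nonlinear programming, *Math. Oper. Res.* 4 (1979) 425–430.

[17] J.F. Sturm, Error bounds for linear matrix inequalities, *SIAM J. Optim.* 10 (2000) 1228–1248.
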